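# The Price of Synchronization in Energy-Aware Scheduling with Multiple Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much is lost when servers with real-valued, non-preemptive frames are forced onto one timeline. The system has Poisson arrivals, finitely many processing modes, and a nondegenerate power minimization program with a binding service constraint. Asynchronous servers can then come within $\epsilon$ of minimum power with average backlog $O(\log(1/\epsilon))$. We compare this with synchronized control, which plans whole frames between common barriers. Suppose at least two servers have their optimal idle time at an end of its permitted range. For almost all durations and arrival rates, we prove that the least synchronized backlog is $\epsilon^{-\theta}$ up to logarithmic factors. We compute the rational exponent $\theta\in(0,1/2)$ both for adaptive barriers and for fixed-length slots. In a two-server example the exponents are $2/11$ and $2/9$. The obstruction is arithmetic, and it disappears when frame lengths are commensurable.**

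## I. Introduction

We study the multi-server system of Neely [1]. Jobs of $N$ classes wait for $S$ servers, and each server runs its own sequence of frames. A frame consists of a processing mode followed by an idle period. The algorithm in [1] lets the servers' timelines drift apart, and it attains power gap $O(1/V)$ with backlog $O(V)$.

There is an obvious way to avoid multiple timelines. A controller can bundle many frames of each server into a long round, adjust idle times so that all servers finish together, and treat the bundle as one action. The result is a single renewal system, to which the theory of [2] applies. If all rounds have the same length, it is an ordinary slotted system. Long rounds make the adjustments negligible, so minimum power can still be approached. The question of this paper is whether asynchronous operation offers any advantage over the best such reduction.

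The problem is delicate because the controller can search for lucky rounds, in which integer combinations of different frame lengths nearly coincide. Better coincidences need longer rounds and less accurate mixtures of modes. Both increase backlog.

We solve this tradeoff for nondegenerate systems with finite mode sets. Call a server *stiff* if its optimal idle time is zero or maximal. With two or more stiff servers, synchronization almost always raises the backlog from $O(\log(1/\epsilon))$ to a power of $1/\epsilon$. The exponent depends only on how many modes each stiff server uses. At each small $\epsilon$, our upper and lower bounds agree up to a constant factor, outside a set of durations and arrival rates of arbitrarily small measure.

Earlier tradeoff laws are governed by the curvature of the minimum power function. Berry and Gallager [3] prove a square-root law for strictly convex costs. Work in [4] treats multiple queues and obtains logarithmic backlog in piecewise linear cases. Qu and Varma [5] recently gave matching bounds for both regimes in a queue with controlled arrivals. Our systems are piecewise linear, and our asynchronous bound is an expected analogue of [4]. The new results are the synchronized laws, whose exponents lie strictly between these two regimes. Wei and Neely [6] extend [1] to random frames of integer length, a setting without incommensurable durations.

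Several tools come from other work. Our measure estimates use the first-moment and transference methods of metric Diophantine approximation [7][8]. Our algorithm is a discrete-review policy with safety stocks, in the spirit of [9]. Diophantine approximation has been used for hardness results in real-time scheduling [10]. Dependence on the rationality of parameters, and bounds valid outside a small exceptional set, also occur for interference channels [11][12].

## II. Problem Formulation

Jobs of class $n\in\{1,\ldots,N\}$ arrive as independent Poisson processes of rates $\lambda_n>0$. Server $s\in\{1,\ldots,S\}$ has finitely many modes. Mode $m$ has a service vector $\mu_{sm}\in\mathbb Z_+^N$, a duration $D_{sm}>0$, and an energy $e_{sm}\ge0$.

A frame is a pair $(m,I)$ with idle time $I\in[0,I_s^{max}]$, where $I_s^{max}>0$. It lasts $D_{sm}+I$ and uses energy $e_{sm}+p_sI$. When it starts, the queue vector $Q$ becomes $\max[Q-\mu_{sm},0]$. Offered service that finds no job is *unused*.

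Initially $Q(0)=0$. The value $Q(t)$ reflects events in $[0,t)$, and $A[t_1,t_2)$ is the vector of arrivals in $[t_1,t_2)$. Define

$$\bar p=\limsup_{t\to\infty}\frac1t\,\mathbb E[\text{energy of frames started before }t],\qquad
\bar Q=\limsup_{t\to\infty}\frac1t\int_0^t\sum_n\mathbb E[Q_n(r)]\,dr .$$

We compare three classes of causal algorithms. All may randomize and may know every parameter.

- An **asynchronous** algorithm has no further restriction.
- A **synchronized** algorithm has barriers $0=\tau_0<\tau_1<\cdots$. At $\tau_j$ it uses the entire history to choose $\tau_{j+1}$ and, for each server, a list of frames that exactly fills the *round* $[\tau_j,\tau_{j+1})$. Round lengths are bounded, but the bound may depend on the algorithm.
- A **slotted** algorithm is a synchronized algorithm with $\tau_j=j\ell$, for a constant $\ell$ of its choice.

In particular, no frame crosses a barrier. Let $p^{opt}$ be the minimum power, given by (1)–(4) below. For $X\in\{\mathrm{async},\mathrm{sync},\mathrm{slot}\}$, let $Q_X^*(\epsilon)$ be the infimum of $\bar Q$ over algorithms of class $X$ with $\bar p\le p^{opt}+\epsilon$.

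## III. Optimality over Synchronized Algorithms

### A. The Linear Program

Applying the Charnes–Cooper substitution [13] to each server turns the fractional program of [1, Sec. III-A] into

$$\text{Minimize:}\quad \sum_{s,m}e_{sm}f_{sm}+\sum_sp_s\iota_s \tag{1}$$

$$\text{Subject to:}\quad \sum_{s,m}\mu_{sm}f_{sm}-u=\lambda \tag{2}$$

$$\sum_mD_{sm}f_{sm}+\iota_s=1\quad\forall s \tag{3}$$

$$\iota_s+\iota_s'-I_s^{max}\sum_mf_{sm}=0\quad\forall s \tag{4}$$

with all variables non-negative. Here $f_{sm}$ counts frames per unit time, $\iota_s$ is the fraction of time spent idle, and $u$ is the rate of unused service.

*Assumption 1:* There is an optimal basis in which all basic variables are positive, all nonbasic variables have positive reduced cost, and some $u_n$ is nonbasic.

Call class $n$ *tight* if $u_n$ is nonbasic. By (3)–(4), each server has a basic mode, and at least one of $\iota_s,\iota'_s$ is basic. The server is *elastic* if both are basic, and *stiff* otherwise.

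Let $k_s$ be the number of basic modes of server $s$, and put $d_s=k_s-1$. From now on, $f_s\in\mathbb R^{k_s}$ is the vector of their optimal frequencies and $\mu_s$ is the matrix of their service vectors. The optimal idle time per frame is $I_s^*=\iota_s/\sum_mf_{sm}$. For a stiff server it equals $0$ or $I_s^{max}$. The optimal frame lengths $T_{sm}=D_{sm}+I_s^*$ satisfy $T_s\cdot f_s=1$.

Let $\mathcal V_s=\{w\in\mathbb R^{k_s}:T_s\cdot w=0\}$ for stiff servers, and $\mathcal V_s=\mathbb R^{k_s}$ for elastic ones. Invertibility of the basis matrix says that $(w_s)\mapsto\sum_s\mu_sw_s$, read in the tight coordinates, is an isomorphism on $\prod_s\mathcal V_s$. Denote its inverse by $(G_s)$, and let $G_s$ ignore non-tight coordinates. Thus $G_s$ maps onto $\mathcal V_s$, and $\sum_s\dim\mathcal V_s\le N$.

Write $\omega=(D,\lambda)$ for all durations and arrival rates. Fix the other data, and let $\Omega$ be a small closed ball of values of $\omega$ on which one basis satisfies Assumption 1. Let $\nu$ be normalized Lebesgue outer measure on $\Omega$.

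Throughout, $|\cdot|$ is the Euclidean norm and $\epsilon$ is sufficiently small. Positive constants $C,c$ may change between occurrences. Unless stated otherwise, they depend only on $\Omega$ and the fixed data.

### B. Main Results

*Theorem 1:* Under Assumption 1, $Q^*_{\rm async}(\epsilon)=O(\log(1/\epsilon))$. If the lengths $T_{sm}$ of all stiff servers are rational multiples of one number, then also $Q^*_{\rm slot}(\epsilon)=O(\log(1/\epsilon))$, with a constant depending on $\omega$.

Put $\Lambda=\log(1/\epsilon)$. For a backlog level $q\ge\Lambda$, define

$$L=\frac{q^2}{\Lambda},\qquad x=\sqrt{qL},\qquad
\rho_s(q)=\epsilon Lx^{d_s}=\epsilon\,q^{(3k_s+1)/2}\Lambda^{-(k_s+1)/2}. \tag{5}$$

Then $q\le x\le L$, and $\rho_s(Kq)\ge K^2\rho_s(q)$ for $K\ge1$.

These scales have a simple interpretation. A stock of $q$ jobs protects a round of length $L$ against unused service. The queue may rise to the higher level $x$ near a barrier, since such a spike has area of order $x^2=qL$. Frame counts can therefore deviate by $x$ from their ideal values. Finally, $\rho_s$ is roughly the chance that server $s$ can use this freedom to finish within $\epsilon L$ of a given time.

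Below, $\mathcal A$ ranges over nonempty sets of stiff servers. Define:

- $\Phi_{\rm sync}(\epsilon)$ as the least $q\ge\Lambda$ such that $\prod_{s\in\mathcal A}\rho_s(q)\ge\epsilon$ for all $\mathcal A$.
- $\Phi_{\rm slot}(\epsilon)$ as the least $q\ge\Lambda$ such that $\prod_{s\in\mathcal A}\rho_s(q)^{k_s}\ge\epsilon$ for all $\mathcal A$, and $q\rho_s(q)\ge1$ for all stiff $s$ with $k_s\ge2$.

By (5), $\epsilon^{-\theta_X}\le\Phi_X\le\Lambda\epsilon^{-\theta_X}$, where

$$\theta_{\rm sync}=\max_{\mathcal A}\frac{2(|\mathcal A|-1)}{\sum_{s\in\mathcal A}(3k_s+1)},$$

$$\theta_{\rm slot}=\max\left\{\max_{\mathcal A}\frac{2\left(\sum_{s\in\mathcal A}k_s-1\right)}{\sum_{s\in\mathcal A}k_s(3k_s+1)},\ \max_{s\text{ stiff},\ k_s\ge2}\frac{2}{3k_s+3}\right\}.$$

An empty maximum is zero. Both exponents are less than $1/2$, and both are positive if at least two servers are stiff.

*Theorem 2:* Suppose Assumption 1 holds, and let $X\in\{\mathrm{sync},\mathrm{slot}\}$. There are $C,c>0$ such that for all small $\epsilon$ and all $1\le K\le\epsilon^{-c}$:

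(a) $\nu\{\omega:Q_X^*(\epsilon)>K\Phi_X(\epsilon)\}\le C/K$.

(b) If $\theta_X>0$, then $\nu\{\omega:Q_X^*(\epsilon)<\Phi_X(\epsilon)/K\}\le CK^{-c}$.

*Corollary 1:* If $\theta_X>0$, then for almost every $\omega\in\Omega$ and all sufficiently small $\epsilon$ (depending on $\omega$),

$$\Lambda^{-C}\epsilon^{-\theta_X}\le Q_X^*(\epsilon)\le\Lambda^{C}\epsilon^{-\theta_X}.$$

*Proof:* Apply Theorem 2 with $\epsilon=2^{-i}$ and $K$ a large fixed power of $i$. Then use the Borel–Cantelli lemma and monotonicity of $Q_X^*$. □

For an example, take one class with $\lambda=7/4$ and zero idle power. Write modes as $(\mu,D,e)$. Server 1 has mode $(1,1,1)$, server 2 has modes $(1,2,2)$ and $(1,1,3)$, and both have a null mode $(0,1/2,0)$. The optimal frequencies are $f_1=1$ and $f_2=(1/4,1/2)$. The multipliers $4$ for (2), $(-3,-1)$ for (3), and $0$ for (4) verify Assumption 1. Both servers are stiff, and

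$$\Phi_{\rm sync}=\epsilon^{-2/11}\Lambda^{5/11},\qquad \Phi_{\rm slot}=\epsilon^{-2/9}\Lambda^{4/9}.$$

This system has logarithmic slotted backlog, while almost every small perturbation of it has polynomial backlog.

In general, let $S_1$ count the stiff servers with $k_s=1$. Since $\sum_s\dim\mathcal V_s\le N$, we have $S_1\ge S-N$. If $S_1\ge3$, both exponents reduce to $(S_1-1)/(2S_1)$. For fixed $N$ and many servers, they therefore approach the square-root exponent of [3].

### C. Accounting for Excess Power

The *loss* $W[t_1,t_2)$ is the sum of three quantities, taken over frames started in $[t_1,t_2)$: the number of frames in nonbasic modes, the unused service of tight classes, and the total of $|I-I_s^*|$ over frames of stiff servers. Let $\bar W=\limsup_t\mathbb E\,W[0,t)/t$.

*Lemma 1:* Let $y_s\in\mathbb Z^{k_s}$ count the frames in basic modes that server $s$ starts in $[t_1,t_2)$. Put $\ell=t_2-t_1$, $W=W[t_1,t_2)$, and $\Gamma=A[t_1,t_2)-\lambda\ell+Q(t_1)-Q(t_2)$.

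(a) $y_s=\ell f_s+G_s\Gamma+O(W+1)$.

(b) If $t_1,t_2$ are barriers and $W<1$, then $|T_s\cdot y_s-\ell|\le W$ for every stiff $s$.

(c) If $\bar Q<\infty$, then $c\bar W\le\bar p-p^{opt}\le C\bar W$.

*Proof:* The totals of the program's variables over the interval satisfy (2)–(4) with right sides $\lambda\ell+\Gamma$, $\ell+O(1)$, and $0$. The nonbasic totals sum to $W$. Solving for the basic totals gives (a). Between barriers, the right side of (3) is exactly $\ell$, and $W<1$ excludes nonbasic modes. This gives (b).

The same equations express the energy as $\ell p^{opt}+O(1)$, plus a linear function of $\Gamma$, plus the nonbasic totals weighted by their reduced costs. The last term lies between $cW$ and $CW$. On $[0,t)$ we have $\mathbb E\Gamma=-\mathbb EQ(t)$. Service is offered at a bounded rate, so

$$|Q(t+r)|\ge|Q(t)|-C(r+1)\qquad(r\ge0). \tag{6}$$

Integrating over $r\in[0,\delta t]$, for arbitrarily small $\delta$, shows that $\bar Q<\infty$ implies $\mathbb E|Q(t)|=o(t)$. Part (c) follows. □

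## IV. Fitting Frames to a Common Length

All servers in this section are stiff. Write $T_s=\alpha_s/\sigma_s$ and $f_s=\sigma_s\beta_s$, where $\sigma_s=1/T_{s1}$. Then $\alpha_{s1}=1$ and $\alpha_s\cdot\beta_s=1$.

The map from $\omega$ to the coordinates $\sigma_s,\alpha_{sm},\beta_{sm}$ $(m\ge2)$ is a smooth submersion. Indeed, $D$ varies $\sigma$ and $\alpha$ freely, and the derivative of $(f_s)$ with respect to $\lambda$ is $(G_s)$, which is onto $\prod_s\mathcal V_s$. These coordinates thus have a bounded joint density. At the cost of a constant factor, we may bound measures as if they were independent and uniform on compact intervals in $(0,\infty)$.

### A. Coincidences Are Rare

Let $D^{min}>0$ be the least duration over $\Omega$.

*Lemma 2:* Let $L\ge1$, $0<\eta\le1$, and $x_s\ge1$.

(a) Consider the set of $\omega$ for which some $\ell\in[D^{min},L]$ and integer vectors $y_s$ satisfy $|T_s\cdot y_s-\ell|\le\eta$ and $|y_s-\ell f_s|\le x_s$ for all $s\in\mathcal A$. Its measure is at most

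$$C\,\frac L\eta\prod_{s\in\mathcal A}\eta x_s^{d_s}.$$

(b) Suppose $d_s\ge1$. The set of $\omega$ for which some integer vector $y\ne0$ satisfies $|y|\le x_s$ and $|T_s\cdot y|\le\eta$ has measure at most $C\eta x_s^{d_s}$.

*Proof:* (a) Round $\ell$ up to a multiple of $\eta$. This leaves at most $2L/\eta$ values and changes the tolerances by constant factors. Fix $\ell,s,\alpha_s,\beta_s$. An admissible $y_s$ satisfies $|\alpha_s\cdot y_s-\sigma_s\ell|\le C\eta$. It therefore lies in the cylinder

$$|\alpha_s\cdot y|\le C\ell,\qquad |y-(\alpha_s\cdot y)\beta_s|\le Cx_s .$$

The cylinder has $d_s$-dimensional cross-section and contains at most $C\ell x_s^{d_s}$ integer points. Each confines $\sigma_s$ to an interval of length $C\eta/\ell$. Multiply over $s$ and sum over $\ell$.

(b) Each $y$ contributes measure at most $C\eta/|y|$. Sum over $y\in\mathbb Z^{d_s+1}$ with $0<|y|\le x_s$. □

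### B. Coincidences Exist

A stiff server can adjust its idle time in only one direction. Put $\kappa_s=1$ if $I_s^*=0$, and $\kappa_s=-1$ otherwise. We say that $y_s$ *fits* $\ell$ if its *padding* $\kappa_s(\ell-T_s\cdot y_s)$ is non-negative.

We use Khinchin's flatness theorem [8]. There is a constant $F$, depending only on the dimension, with the following property. If a convex body $\mathcal K$ contains no integer point, then some nonzero integer vector $h$ satisfies $\max_{z\in\mathcal K}h\cdot z-\min_{z\in\mathcal K}h\cdot z\le F$.

*Lemma 3:* There is a constant $C_*\ge1$ such that the following holds for $L\ge1$, $0<\eta\le1$, and $x_s\ge1$.

(a) Exclude a set of $\omega$ of measure at most

$$\frac{C\log(2/\eta)}{L}+C\sum_{|\mathcal A|\ge2}\frac{\eta}{L\prod_{s\in\mathcal A}\eta x_s^{d_s}}. \tag{7}$$

Then for all targets $\xi_s\in\mathcal V_s$, there are $\ell\in[L,2L]$ and integer vectors $y_s$ that fit $\ell$ with padding at most $\eta$ and satisfy $|y_s-\ell f_s-\xi_s|\le C_*x_s$.

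(b) Fix one server $s$. Outside a set of measure $C/(\eta x_s^{d_s})$, such a vector $y_s$ exists for every $\ell$ and every $\xi_s\in\mathcal V_s$.

*Proof:* Let $\mathbf e_m$ denote the unit vectors, and let $C_0$ be a large constant. For (a), it suffices to find an integer point in the body of all $(z_s)$ with

$$z_s=(\ell-\kappa_sa_s)f_s+\xi_s+\sum_{m\ge2}b_{sm}(\mathbf e_m-\alpha_{sm}\mathbf e_1),$$

where $\ell\in[L,2L]$, $a_s\in[0,\eta]$, and $b_{sm}\in[0,C_0x_s]$. If there is none, flatness gives a nonzero integer vector $(h_s)$ with

$$L\Big|\sum_s\sigma_s\,h_s\cdot\beta_s\Big|+\eta\sum_s\sigma_s|h_s\cdot\beta_s|+C_0\sum_s\sum_{m\ge2}x_s|h_{sm}-\alpha_{sm}h_{s1}|\le F. \tag{8}$$

This condition does not involve the targets. We bound its probability.

Let $\mathcal A=\{s:h_s\ne0\}$. Note that

$$h_s\cdot\beta_s=h_{s1}+\sum_{m\ge2}(h_{sm}-\alpha_{sm}h_{s1})\beta_{sm}.$$

For large $C_0$, the third term of (8) forces $h_{s1}\ne0$ and $|h_s\cdot\beta_s|\ge|h_{s1}|/2$ for $s\in\mathcal A$. The second term then gives $|h_{s1}|\le C/\eta$.

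Fix $\mathcal A$ and the integers $h_{s1}$. The third term requires each $\alpha_{sm}h_{s1}$ to be within $F/(C_0x_s)$ of an integer. This has probability at most $C\prod_{s\in\mathcal A}x_s^{-d_s}$, and $h$ is then determined by $\alpha$. Condition on all coordinates except a $\sigma_s$ with largest $|h_{s1}|$. The first term is at most $F$ with conditional probability at most $C/(L\max_s|h_{s1}|)$.

The sum of $1/\max_s|h_{s1}|$ over the permitted integers is $O(\eta^{1-|\mathcal A|})$ if $|\mathcal A|\ge2$, and $O(\log(2/\eta))$ if $|\mathcal A|=1$. This proves (7).

For (b), hold $\ell$ fixed and use one server. The first term of (8) disappears, and the rest does not depend on $\ell$. Sum $Cx_s^{-d_s}$ over the $O(1/\eta)$ values of $h_{s1}$. □

## V. Lower Bounds

This section proves Theorem 2(b). We may assume that $K$ exceeds a large constant. Put $q=\Phi_X/K$, and define $L,x,\rho_s$ by (5). Since $0<\theta_X<1/2$, taking $c$ small ensures

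$$\epsilon^{-\theta_X/2}\le q\le\epsilon^{-1/2+\gamma}$$

for a fixed $\gamma>0$. Suppose $\omega$ admits an algorithm of class $X$ with $\bar p\le p^{opt}+\epsilon$ and $\bar Q\le q$. By Lemma 1(c), $\bar W\le C\epsilon$.

### A. Adaptive Barriers

*Lemma 4:* The algorithm uses a round of some length $\ell\le CL$ whose counts satisfy, for every stiff $s$,

$$|T_s\cdot y_s-\ell|\le C\epsilon\ell,\qquad |y_s-\ell f_s|\le Cx. \tag{9}$$

*Proof:* Charge each round the expectation of $q^{-1}\int|Q|+\epsilon^{-1}W$ over that round, conditional on the history and the chosen lists. Rounds are bounded, so for large $t$ the expected total charge of rounds begun before $t$ is at most $Ct$. Their total length is at least $t$. Hence, for some history, some round has charge at most $C$ times its length.

Condition on this history and call the round $[0,\ell)$. Its lists and initial queue are now deterministic, its arrivals are Poisson, and

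$$\int_0^\ell\mathbb E|Q(t)|\,dt\le Cq\ell,\qquad \mathbb E\,W[0,\ell)\le C\epsilon\ell. \tag{10}$$

We first bound $\ell$. Put $r=ML$ for a constant $M$, and suppose $\ell\ge2r$. Averaging over $t\in[0,\ell-r]$ gives a time $t$ with

$$\mathbb E|Q(t)|\le C_1q,\qquad\mathbb E|Q(t+r)|\le C_1q,\qquad \mathbb E\,W[t,t+r)\le C_1\epsilon r,$$

where $C_1$ does not depend on $M$. Fix a tight class $n$. Let $a$, $b$, and $U$ be its arrivals, offered service, and unused service in $[t,t+r)$, so that

$$Q_n(t+r)=Q_n(t)+a-b+U.$$

Because $b$ is deterministic, taking expectations gives $b\ge\lambda_nr-C_1q$. Thus $U\ge C_1q$ whenever $Q_n(t)\le2C_1q$ and $a\le\lambda_nr-4C_1q$.

These two events are independent, and the first has probability at least $1/2$. Since $q/r\to0$, Stirling's formula bounds the probability of the second below by

$$cr^{-1/2}e^{-C_2q^2/r}=cr^{-1/2}\epsilon^{C_2/M},$$

with $C_2$ independent of $M$. For small $\epsilon$ we have $r\le q^2$. Comparing the two bounds on $\mathbb EU$ gives $\epsilon^{2\gamma}\ge\epsilon r\ge c\epsilon^{C_2/M}$. This is false for $M=C_2/\gamma$ and small $\epsilon$. Hence $\ell\le CL$.

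Now the expected loss in (10) is less than one. Applying Lemma 1(b) on a sample path with at most the expected loss proves the first part of (9).

The second part is immediate if $\ell\le2x$. Otherwise, (10) gives $t_1\in[0,x]$ and $t_2\in[\ell-x,\ell]$ with $\mathbb E|Q(t_i)|\le Cq\ell/x\le Cx$. Take expectations in Lemma 1(a) on $[t_1,t_2)$. Only $O(x)$ frames of the round start outside that interval, so (9) follows. □

Apply Lemma 2(a) with length bound $CL$, tolerance $\eta=C\epsilon L$, and $x_s=Cx$. For each $\mathcal A$, the set of $\omega$ that admit such an algorithm has measure at most $C\epsilon^{-1}\prod_{s\in\mathcal A}\rho_s(q)$.

If $X=\mathrm{sync}$, then $\Phi_{\rm sync}>\Lambda$, so one of the inequalities defining $\Phi_{\rm sync}$ is an equality. For that $\mathcal A$ the bound is at most $CK^{-2}$. This proves Theorem 2(b) for adaptive barriers.

### B. Fixed-Length Slots

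Let $X=\mathrm{slot}$, and keep the slot length $\ell$ and vectors $y_s$ from Lemma 4.

Put $b=\min(\ell,x)$. By (6), $|Q(j\ell)|$ is at most $Cx$ plus $b^{-1}$ times the integral of $|Q|$ over slot $j$. The long-run average of $\mathbb E|Q(j\ell)|$ is therefore at most $Cx+q\ell/b\le Cx$.

Let $R=H\ell$ for a positive integer $H$, with $\epsilon R$ below a small constant. By averaging, some window of $H$ consecutive slots has expected loss at most $C\epsilon R$ and expected backlog at most $Cx$ at both ends. Let $A$ be its arrival vector and $y$ its random count vector for a given stiff server $s$. Markov's inequality and Lemma 1 show that, with probability at least $3/4$,

$$|T_s\cdot y-R|\le C\epsilon R,\qquad |y-Rf_s-G_s(A-\lambda R)|\le Cx. \tag{11}$$

Chebyshev's inequality gives, with probability at least $9/10$,

$$|G_s(A-\lambda R)|\le C\sqrt R. \tag{12}$$

These constants do not depend on $H$. Set $\delta=K^{-2/(N+1)}$.

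*Lemma 5:* Let $s$ be stiff with $d_s\ge1$. Outside a set of measure $C\delta$, existence of the slotted algorithm implies

$$q\rho_s>\delta\qquad\text{and}\qquad|y_s-\ell f_s|\le Cx\rho_s/\delta .$$

*Proof:* Suppose $q\rho_s=\epsilon x^{d_s+2}\le\delta$. Choose $R\in[M_1x^2,2M_1x^2]$ for a large constant $M_1$. This is possible because $\ell\le CL\le x^2$, and $\epsilon R\le2M_1\delta$ is small.

Since $G_s\ne0$, some coordinate of $G_s(A-\lambda R)$ has variance at least $cR$. By the Berry–Esseen theorem, for large $M_1$ this vector lies in any fixed ball of radius $Cx$ with probability at most $1/2$. Here $C$ is the constant in (11). But (11) and (12) hold together with probability greater than $1/2$. So $y$ takes two distinct values on that event. Their difference $y'$ satisfies $0<|y'|\le Cx$ and $|T_s\cdot y'|\le C\epsilon x^2$. Lemma 2(b) confines $\omega$ to a set of measure $C\delta$.

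Next suppose $q\rho_s>\delta$, but $v=|y_s-\ell f_s|>M_3x\rho_s/\delta$. Take $H=\lceil M_2x/v\rceil$. By (9), $M_2x\le Hv\le(M_2+C)x$. If $M_3$ is large relative to $M_2$, then $R=H\ell\le\delta L/\rho_s$. Consequently $R\le x^2$ and $\epsilon R\le\delta x^{-d_s}$.

By (11)–(12), some integer vector $y$ satisfies $|T_s\cdot y-R|\le C\epsilon R$ and $|y-Rf_s|\le C_3x$, with $C_3$ independent of $M_2$. Choose $M_2>C_3$. Since $|Hy_s-Rf_s|=Hv$, the vector $y'=y-Hy_s$ is nonzero. Using (9),

$$|y'|\le Cx,\qquad |T_s\cdot y'|\le C\epsilon R\le C\delta x^{-d_s}.$$

Lemma 2(b) again gives measure at most $C\delta$. □

If $q\rho_s\le\delta$ for some stiff $s$ with $d_s\ge1$, Lemma 5 finishes the proof. This includes the case $\Phi_{\rm slot}\,\rho_s(\Phi_{\rm slot})=1$, since then $q\rho_s\le K^{-3}$.

Otherwise, some product inequality defining $\Phi_{\rm slot}$ is an equality, so $\prod_{s\in\mathcal A}\rho_s^{k_s}\le\epsilon K^{-2}$ for some $\mathcal A$. Apply Lemma 2(a) as before, but take $x_s=Cx\rho_s/\delta\ge1$ when $d_s\ge1$. The total measure is at most

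$$C\delta+C\epsilon^{-1}\delta^{-N}\prod_{s\in\mathcal A}\rho_s^{k_s}\le C\delta+C\delta^{-N}K^{-2}\le C\delta.$$

This completes the proof of Theorem 2(b). □

## VI. The Dynamic Algorithm

The algorithm holds the queues near level $q$ for most of a round and lets them rise to order $x$ at barriers. Unless stated otherwise, queue, arrival, and service vectors in this section are restricted to tight classes.

Fix a constant $B\ge1$, on which other constants may now depend. Choose large constants $B_1,B_2,B_3,K_0$ in that order. Let $K_0\Lambda\le q\le1/\epsilon$, define $L,x$ by (5), and put $q_1=B_1q$ and $q_2=\lceil B_2x\rceil$. Since $x/q=L/x\ge\sqrt{K_0}$, we may assume $q_1\le q_2/6$, $q_1\le L$, and $2B_3x<L$.

### A. The Decisions

Each round is planned as follows, with time measured from its start.

1. Clip each coordinate of $Q(0)$ to $[q_1,3q_2]$, obtaining $\hat Q$. Set $\xi_s=G_s(\hat Q-q_2\mathbf 1)$.

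2. Choose $\ell\in[L,2L]$ and integer vectors $y_s$ with $|y_s-\ell f_s-\xi_s|\le Bx$. Each stiff server must fit $\ell$ with padding at most $B$. Elastic servers simply round $\ell f_s+\xi_s$. Section VI-C specifies the remaining choices.

3. Let $\phi_s(0)=0$ and $\phi_s(\ell)=y_s-\ell f_s$. Let $\phi_s=G_s(\hat Q-q_1\mathbf 1)$ on $[B_3x,\ell-B_3x]$, and interpolate linearly. Put $Z_s(t)=tf_s+\phi_s(t)$. The $i$th frame of mode $m$ has as its *nominal time* the solution of $Z_{sm}(t)=i$. Run frames in order of nominal time.

4. A stiff server uses idle time $I_s^*$. An elastic server gives a frame with nominal time $t$ the idle time $(1-D_s\cdot Z_s'(t))/\sum_mZ'_{sm}(t)$, using left derivatives. Finally, shift all idle times of each server by a common amount so that its list has length $\ell$.

These steps are feasible. For large $B_3$, the slope $Z_s'$ is as close to $f_s$ as we wish. Thus $Z_s$ is increasing, and the idle times of elastic servers stay a fixed distance inside $(0,I_s^{max})$.

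Before the final shift, frames with nominal time at most $t$ have total length $t+O(1)$. For stiff servers this follows from $|T_s\cdot\phi_s|\le B$. For elastic servers it follows from the formula in Step 4, applied to each of the three linear pieces. The shift is therefore $O(1/L)$ per frame, and for stiff servers it has the permitted sign. Every frame starts within $O(1)$ of its nominal time, so

$$\text{the count vector of server } s \text{ over } [0,t) \text{ is } Z_s(t)+O(1). \tag{13}$$

### B. Performance Analysis

Define the planned queue path $P(t)=\hat Q-\sum_s\mu_s\phi_s(t)$. It starts at $\hat Q$, equals $q_1\mathbf 1$ on the middle piece, and ends at $q_2\mathbf 1+O(Bx)$. For large $B_2$, every tight class satisfies

$$P_n(t)\ge q_1,\qquad q_2/2\le P_n(\ell)\le2q_2,\qquad\int_0^\ell P_n(t)\,dt\le C(qL+x^2)\le CqL. \tag{14}$$

By (13), the initial queue plus arrivals minus offered service equals

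$$Q(0)-\hat Q+P(t)+\zeta(t),\qquad\text{where }\zeta(t)=A[0,t)-\lambda t+O(1). \tag{15}$$

The actual queue is the reflection of (15) at zero. Call a round *calm* if $\sup_t|\zeta(t)|\le q_1$, and *regular* if it is calm and $Q(0)=\hat Q$. Let $\bar\pi$ be the limit superior of the average expected padding per round, summed over stiff servers.

*Lemma 6:* The long-run expected fraction of irregular rounds is at most $C\epsilon^6$. Moreover,

$$\bar Q\le Cq,\qquad \bar p-p^{opt}\le C(\epsilon^6+\bar\pi/L).$$

*Proof:* By the exponential maximal inequality for Poisson processes, a round fails to be calm with conditional probability at most $Ce^{-cq_1^2/L}=C\epsilon^{cB_1^2}$. Choose $B_1$ so that this is at most $\epsilon^{20}$.

Let $\Delta_n=(Q_n(0)-3q_2)^+$. In a calm round, each coordinate of (15) is at least $-q_1$, so reflection adds at most $q_1$. Hence

$$Q_n(t)\le\Delta_n+P_n(t)+2q_1,\qquad q_1\le Q_n(\ell)\le\Delta_n+3q_2-1. \tag{16}$$

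In every round, the next value of $\Delta_n$ therefore satisfies

$$\Delta_n'\le(\Delta_n-1)^++J,\qquad J=\Big(1+\sum_nA_n[0,\ell)\Big)\mathbf 1\{\text{not calm}\}.$$

Since $L\le\epsilon^{-2}$, the Cauchy–Schwarz inequality gives $\mathbb EJ\le\mathbb EJ^2\le CL^2\epsilon^{10}\le C\epsilon^6$, conditionally on the past. As $\Delta_n$ is a non-negative integer, squaring yields

$$\mathbb E[(\Delta_n')^2\mid\text{past}]\le\Delta_n^2-\Delta_n/2+C\epsilon^6.$$

Summing over rounds bounds the average of $\mathbb E\Delta_n$ by $C\epsilon^6$. A round starts above $3q_2$ only if some $\Delta_n\ge1$. By (16), a round after the first starts below $q_1$ only if its predecessor was not calm. This proves the first claim.

In a regular round, (15) is non-negative, so no service of a tight class is unused. Any other round wastes $O(L)$ service. At most $t/L+1$ rounds begin before time $t$, so $\bar W\le C\epsilon^6+\bar\pi/L$.

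For backlog, use (14) and (16) in calm rounds, and $Q_n(t)\le\Delta_n+3q_2+J$ in the others. The tight classes have average backlog $O(q)$.

A non-tight class has $u_n>0$. By (13), for large $B_3$ and $L$ it is offered at least $(\lambda_n+c)t-C$ service in every interval of length $t$. Its queue at time $t$ is at most $C+\sup_{r\le t}\{A_n[r,t)-(\lambda_n+c)(t-r)\}$, which has bounded mean. Thus $\bar Q\le Cq$, and Lemma 1(c) gives the power bound. □

### C. Choosing the Counts

*Proof:* (Theorem 1) Take $q=K_0\Lambda$. In the commensurable case, choose $\ell\in[L,2L]$ to be a common multiple of the lengths $T_{s1}$ of stiff servers. The integer solutions of $T_s\cdot y=\ell$ form a translate of a full-rank lattice in $\mathcal V_s$. One of them is within $O(1)$ of $\ell f_s+\xi_s$. Lemma 6 applies with $\bar\pi=0$.

For the asynchronous bound, take $\ell=L$ and omit the final shift of Step 4 for stiff servers. Such a server begins each new list when its previous list ends, with a lag $\chi_s\in[0,T_{s1})$ behind the planning time. Round the coordinates $m\ge2$ of $\ell f_s+\xi_s$, and choose $y_{s1}$ so that the next lag $\chi_s+T_s\cdot y_s-\ell$ is again in $[0,T_{s1})$.

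Then $|y_s-\ell f_s-\xi_s|=O(1)$, and frames still start within $O(1)$ of their nominal times. So (13) holds and there is no loss from idle times. The proof of Lemma 6 applies with $\bar\pi=0$. □

*Proof:* (Theorem 2(a)) Take $q=K\Phi_X$, with $K$ at least a large constant. For small $c$ we have $q\le\epsilon^{-1/2}$. Define $L,x$ by (5), and put

$$\eta=\epsilon L/K\in[\epsilon,1],\qquad \bar\rho_s=\min\{1,\rho_s(\Phi_X)\}.$$

Then

$$\eta x^{d_s}=\rho_s(q)/K\ge K\bar\rho_s,\qquad \log(2/\eta)/L\le CK^{-2}. \tag{17}$$

It suffices to implement Step 2 with $\bar\pi\le C\eta$ outside a set of measure $C/K$. Lemma 6 then gives a power gap of at most $C\epsilon^6+C\epsilon/K\le\epsilon$ and backlog at most $CK\Phi_X$. Rescaling $K$ gives the theorem.

For adaptive barriers, use Lemma 3(a) with $x_s=x$ in every round. The definition of $\Phi_{\rm sync}$ gives $\prod_{s\in\mathcal A}\bar\rho_s\ge\epsilon$ for all $\mathcal A$. By (17), the measure (7) is at most $C/K$. The total padding in each round is at most $S\eta$, as required.

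For slots, put $x_s=1$ if $d_s=0$, and $x_s=\bar\rho_sx$ otherwise. In the latter case, the definition of $\Phi_{\rm slot}$ gives $\bar\rho_s\ge1/q$, so $x_s\ge1$. We have $\eta x_s^{d_s}\ge K\bar\rho_s^{k_s}$ and $\prod_{s\in\mathcal A}\bar\rho_s^{k_s}\ge\epsilon$. Outside a set of measure $C/K$, Lemma 3 therefore provides two kinds of count vectors for stiff servers:

- Part (a), with zero targets, gives one slot length $\ell$ and *default* vectors $y_s^0$. These have padding at most $\eta$ and satisfy $|y_s^0-\ell f_s|\le C_*x_s$.
- Part (b), with tolerances $Kx^{-d_s}\le1$ and $x$, applies when $d_s\ge1$. For this $\ell$ and every target $\xi_s$, it gives a *correction* vector $y_s$ with padding at most $Kx^{-d_s}$ and $|y_s-\ell f_s-\xi_s|\le C_*x$.

Server $s$ uses its default if $|\xi_s|\le2C_*x$, and a correction otherwise. This meets Step 2 with $B=3C_*$. If $d_s=0$, then $\xi_s=0$ and the default is always used.

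It remains to show that corrections are rare when $d_s\ge1$. A regular round ends with all tight queues in $[q_1,3q_2]$, so no clipping follows it. For every server, $y_s-\ell f_s$ is within $O(1)$ of $\mathcal V_s$. Applying $G_s$ to (15) shows that the next target after a regular round is

$$\xi_s'=\tilde\xi_s+O(1),\qquad\text{where }\tilde\xi_s=\xi_s-(y_s-\ell f_s)+G_s(A[0,\ell)-\lambda\ell).$$

All targets are $O(x)$. Hence, in every round,

$$|\xi_s'|^2\le|\tilde\xi_s|^2+Cx+Cx^2\mathbf 1\{\text{irregular}\},$$

$$\mathbb E[\,|\tilde\xi_s|^2\mid\text{past}]\le|\xi_s-(y_s-\ell f_s)|^2+CL.$$

The last square is at most $|\xi_s|^2+C\bar\rho_sx^2$ for a default, and at most $|\xi_s|^2-3C_*^2x^2$ for a correction. Sum over rounds and use Lemma 6. The long-run expected fraction of corrections is at most

$$C(\bar\rho_s+L/x^2+\epsilon^6)\le C\bar\rho_s,$$

because $\epsilon^6\le1/q=L/x^2\le\bar\rho_s$. By (17), the average padding of server $s$ is at most $\eta+C\bar\rho_sKx^{-d_s}\le C\eta$. □

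## VII. Conclusions

Separate timelines can reduce backlog exponentially. In a nondegenerate system with a binding service constraint and at least two stiff servers, asynchronous control needs only logarithmic backlog. For almost all durations and arrival rates, control through common barriers needs polynomial backlog, and we found its exponent for both adaptive barriers and fixed slots.

Unlike the algorithm of [1], our algorithms use the arrival rates, and we have not tracked how the constants depend on $N$ and $S$. The almost-everywhere law also leaves special families undecided, such as identical servers with incommensurable modes.
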